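# √T Is the Optimal Polynomial-Time Regret for Predicting Hidden Markov Models with Known Observation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study next-symbol prediction for an unknown Markov chain that is seen through a known, well-conditioned sensor. With unlimited computation, the log-loss regret after $T$ steps is logarithmic in $T$. We settle whether this rate is attainable in polynomial time: under the Learning Parity with Noise (LPN) assumption it is not, and the best polynomial-time regret exponent is exactly $1/2$. For the upper bound, we turn the action-wise estimator of Russo, Metelli and Restelli into a streaming predictor with regret $\widetilde O(\sqrt T)$. It needs no assumption on the transitions and allows adaptively chosen actions. The matching lower bound holds even when the states are bit strings and the sensor flips each bit with an arbitrarily small fixed probability. As a consequence, the optimal prediction risk after $n$ symbols scales as $n^{-1/2}$ for efficient algorithms, against $n^{-1}$ without computational limits.

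## 1 INTRODUCTION

A Markov chain on $S$ states can be predicted with log-loss regret $O(S^2\log T)$ by counting transitions. If the chain is observed through noise, it becomes a Hidden Markov Model (HMM). Logarithmic regret is still possible, but the algorithm of Han et al. (2024) that attains it takes time exponential in $S^2$.

Some difficulty is expected, because general HMMs encode noisy parities (Mossel and Roch, 2005). The encoding keeps a running parity in a register that the sensor does not show. The standard way to exclude it is to require a well-conditioned observation matrix. This condition underlies spectral learning (Hsu et al., 2012) and the theory of weakly revealing POMDPs (Liu et al., 2022). Existing results leave a basic question open, even in the most favourable case:

> *If the observation model is known and well conditioned, can a polynomial-time algorithm predict at the statistically optimal rate? If not, what is the best rate it can reach?*

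Our starting point is an idea that Russo et al. (2025) developed for reward maximization. They invert the known sensor on pairs of consecutive observations, separately for each action and with data pooled across policies. They then charge the error of the filter to the transition estimates it actually uses. Inverted counts carry noise of order $\sqrt T$, so they cannot see rarer events. We show that this noise level is a computational barrier for every predictor.

**Contribution.**

- We give a polynomial-time predictor with regret $\widetilde O(S^2\alpha^{-2}\sqrt{AT})$, where $A$ is the number of actions and $\alpha$ is the least singular value of the sensor. The transition matrices are arbitrary (Theorem 6.2).
- Under polynomial hardness of LPN, no polynomial-time predictor has regret $\mathrm{poly}(S)\,T^{1/2-\delta}$, even for independent bit flips at a fixed rate. Under subexponential hardness, polylogarithmically many states already force regret $\sqrt T/\mathrm{polylog}\,T$ (Theorem 7.1).
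- We obtain the same exact exponent for the next-symbol risk of Han et al. (2024) (Corollary 7.2).

## 2 RELATED WORKS

**Prediction in HMMs.** Sharan et al. (2018) predict from short windows. For stationary HMMs with $O$ observations, Han et al. (2024) attain the optimal risk $\widetilde O((S^2+SO)/n)$ in time $n^{O(S^2+SO)}$. Their polynomial-time estimator has risk $O(\log S\log O/\log n)$. For linear Gaussian systems, by contrast, efficient algorithms have polylogarithmic regret against the Kalman filter (Tsiamis and Pappas, 2023).

**Known observation models.** Inverting a known channel on empirical counts is the basis of universal denoising (Weissman et al., 2005). Kontorovich et al. (2013) estimate transitions from pairs of observations, assuming geometric ergodicity and a lower bound on the stationary probabilities. Russo et al. (2025) handle actions and changing policies, with a minimum transition probability or an ergodicity condition for each action. We use none of these conditions.

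**Computational lower bounds.** Noisy parities were embedded in probabilistic automata by Kearns et al. (1994) and in HMMs by Mossel and Roch (2005). Sharan et al. (2018) and Han et al. (2024) prove lower bounds for prediction. These constructions hide a register from the sensor or put the secret in the sensor itself. To our knowledge, no computational lower bound for prediction was available when the sensor is known and well conditioned.

Our reduction uses the parity automaton above. It also uses the guess-and-rerandomize step of the search-to-decision reductions of Regev (2005) and Katz and Shin (2006). The new step is to hide the wrong guesses below the sampling noise.

## 3 PRELIMINARIES

**Controlled HMMs.** There are $S$ states, $A$ actions and $O$ observations. Action $a$ has a transition kernel $\mathbb T_a(s'|s)$ and an $O\times S$ observation matrix $\mathbb O_a(o|s)$. The initial state $s_1$ has an arbitrary law.

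At step $t$, an arbitrary, possibly randomized rule selects $a_t$ from the history $h_{t-1}=(a_j,o_j)_{j<t}$. Then $o_t\sim\mathbb O_{a_t}(\cdot|s_t)$ and $s_{t+1}\sim\mathbb T_{a_t}(\cdot|s_t)$ are drawn independently. An ordinary HMM has $A=1$. We write $e_i$ for a standard basis vector, and logarithms are natural unless marked otherwise.

**Learning Parity with Noise.** An LPN sample with secret $\theta\in\mathbb F_2^k$ is $(v,\langle\theta,v\rangle+\varepsilon)$, where $v$ is uniform and $\varepsilon\sim\mathrm{Bernoulli}(1/8)$. A distinguisher receives independent *challenge samples*. Either all are LPN samples with one uniformly drawn secret, or all are uniform on $\mathbb F_2^{k+1}$. Its advantage is the difference between its acceptance probabilities in the two cases.

## 4 PROBLEM FORMULATION

The predictor knows the observation matrices. It does not know the transitions, the initial law or the action rule.

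**Assumption 1 ($\alpha$-weakly Revealing Sensor).** For every action $a$, $\sigma_S(\mathbb O_a)\ge\alpha>0$.

Our main example is the *bit-flip sensor* with a fixed rational rate $\tau\in(0,1/2)$. States and observations are strings in $\{0,1\}^d$, and each bit is flipped independently with probability $\tau$. Here $S=O=2^d$ and $\alpha=(1-2\tau)^d$, so $1/\alpha$ is polynomial in $S$.

**Assumption 2 (Hardness of LPN).** No randomized $\mathrm{poly}(k)$-time distinguisher has advantage at least $1/2$ for all large $k$.

The *subexponential version* replaces $\mathrm{poly}(k)$ by $2^{k^\gamma}$ for some $\gamma>0$. The best known algorithms take time $2^{O(k/\log k)}$ (Blum et al., 2003). Assumption 2 is used only for lower bounds.

**Learning Objective.** After seeing $(h_{t-1},a_t)$, the predictor outputs a distribution $\hat q_t$ for $o_t$. Let $q_t$ be the true conditional distribution. The regret is the expected excess log loss,
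$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\mathrm{KL}(q_t\,\|\,\hat q_t).
$$
A predictor is *efficient* if its running time is polynomial in $T$ and in the size of the observation matrices, whose entries are rational. It may be randomized and may know $T$.

## 5 ACTION-WISE COUNT ESTIMATION PROCEDURE

Let $n_t(a)$ be the number of steps $j<t$ with $a_j=a$. We want to estimate the hidden counts
$$
M_t(a,s,s')=\sum_{j<t}\mathbf 1\{a_j=a,\ s_j=s,\ s_{j+1}=s'\}.
$$
The vector $\hat e_j=\mathbb O_{a_j}^\dagger e_{o_j}$, where $\dagger$ denotes the pseudoinverse, is an unbiased estimate of $e_{s_j}$. Define
$$
\widehat M_t(a,s,s')=\sum_{j<t}\mathbf 1\{a_j=a\}\,\hat e_j(s)\,\hat e_{j+1}(s').
$$
This is the estimator of Russo et al. (2025) before normalization. We compare it with the *realized* hidden counts, which is why no mixing condition is needed. Set
$$
\ell_t=\lceil\log_2(4AS^2t^3)\rceil,\qquad \beta_t(a)=1+\Big\lceil\alpha^{-2}\sqrt{8n_t(a)\ell_t}\Big\rceil .
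$$

**Lemma 5.1.** *Under Assumption 1, for each $t$, with probability at least $1-t^{-2}$,*
$$
|\widehat M_t(a,s,s')-M_t(a,s,s')|\le\beta_t(a)-1\qquad\text{for all }a,s,s'.
$$

## 6 SMOOTHED-COUNT FILTER ALGORITHM

The predictor adds the noise level to each count and runs a Bayes filter with the resulting kernel.

**Algorithm 1.** Start from the uniform belief $\hat b_1$. At step $t$:

1. Receive $a_t$, output $\hat q_t=\mathbb O_{a_t}\hat b_t$, and receive $o_t$.
2. Update $\widehat M_t$. Let $\overline M_t(a,s,s')$ be its entries clipped to $[0,n_t(a)]$.
3. Define a kernel by $\widehat{\mathbb T}_t(s'|s)\propto\overline M_t(a_t,s,s')+\beta_t(a_t)$.
4. Set $\hat b_{t+1}(s')=\sum_s\hat b_t(s)\,\mathbb O_{a_t}(o_t|s)\,\widehat{\mathbb T}_t(s'|s)\big/\hat q_t(o_t)$.

Once the pseudoinverses are computed, each step takes $O(S^2+SO)$ arithmetic operations. All numbers have polynomial bit length.

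The next lemma plays the role of the belief-error bound of Russo et al. (2025). It charges prediction errors to the hidden transitions that occur. Under log loss this requires no stability of the filter.

**Lemma 6.1.** *Algorithm 1 satisfies*
$$
\mathcal R_T\le\log S+\mathbb E\sum_{t<T}\log\frac{\mathbb T_{a_t}(s_{t+1}|s_t)}{\widehat{\mathbb T}_t(s_{t+1}|s_t)}.
$$

**Theorem 6.2.** *Under Assumption 1, for all transitions, initial laws, action rules and horizons, Algorithm 1 satisfies*
$$
\mathcal R_T\le 2S^2\Big(\alpha^{-2}\sqrt{8AT\ell_T}+2A\Big)\log T+3\log S+1 .
$$

The bound does not depend on $O$. For the bit-flip sensor it is $\mathrm{poly}(S)\sqrt T\log^{3/2}T$.

## 7 COMPUTATIONAL LOWER BOUND

The exponent in Theorem 6.2 cannot be improved, even with a single action.

**Theorem 7.1.** *Fix a rational flip rate $\tau\in(0,1/2)$, let $A=1$, and suppose Assumption 2 holds.*

*(a) For any $C,\delta>0$, no efficient predictor guarantees $\mathcal R_T\le CS^CT^{1/2-\delta}$ for all $d$, all $T$ and all chains on $\{0,1\}^d$ observed through the bit-flip sensor.*

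*(b) Under the subexponential version, there is a constant $c$ with the following property. For every efficient predictor and infinitely many $T$, some chain with $S\le\log^cT$, observed through the bit-flip sensor, forces $\mathcal R_T\ge\sqrt T/\log^cT$.*

*(c) For any $C,\delta>0$, no efficient predictor guarantees $\mathcal R_T\le CS^C\alpha^{-1+\delta}\sqrt T$ for all HMMs with $O=S$ that satisfy Assumption 1.*

In the regime of part (b), the optimal regret is $\mathrm{polylog}\,T$ without computational limits and $\widetilde\Theta(\sqrt T)$ in polynomial time.

For a stationary HMM, the *next-symbol risk* after $n$ observations is $\mathbb E\,\mathrm{KL}(q_{n+1}\|\hat q_{n+1})$.

**Corollary 7.2.** *For stationary HMMs with a known sensor satisfying Assumption 1, an efficient estimator has next-symbol risk $\widetilde O(S^2\alpha^{-2}n^{-1/2})$. Under Assumption 2, no efficient estimator guarantees risk $CS^Cn^{-1/2-\delta}$ for any $C,\delta>0$, even for the bit-flip sensor.*

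### 7.1 Hard Instances

Given $k$ and $T$, put
$$
L=1+\lceil18\log T\rceil,\qquad N=L(k+1),\qquad B=\lfloor T/N\rfloor .
$$
Choose a rational $\eta$ and define $p$ and $\Delta$ by
$$
\frac1{N\sqrt B}\le\eta\le\frac1{12N},\qquad p=\frac1{100\,\eta N\lceil\sqrt B\rceil},\qquad \Delta=pB. \tag{1}
$$
Then $p\le1/100$ and $\Delta\ge\sqrt B/(200\eta N)$.

The HMM $\mathcal H_\theta$ produces independent blocks of length $N$. Positions in a block are $u=(i,j)\in[L]\times[k+1]$, in lexicographic order. The state at position $u$ is $(u,x_u,c_u)$, with a bit $x_u$ and a register $c_u\in\{0,1,\bot\}$.

- With probability $1-p$ the block is **quiet**. Its bits are independent and uniform, and every $c_u$ equals $\bot$.
- With probability $p$ it is **active**. Its bits spell out $L$ independent LPN samples $(v_i,y_i)$. At $u=(i,j)$ the register is $c_u=\langle\theta,v^u\rangle$, where $v^u$ is $v_i$ with all coordinates beyond $j$ set to zero.

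This is a time-homogeneous Markov chain. The register records whether the block is active, and each new bit updates the running parity. The label $y_i$ is that parity plus fresh noise, and the parity restarts with each sample.

The sensor outputs $(u,x_u,z_u)$. With probability $\eta$, the readout $z_u$ copies $c_u$. Otherwise it is uniform on $\{0,1,\bot\}$. This sensor does not depend on $\theta$. It has $S=O=6N$ and least singular value $\eta$.

### 7.2 Simulation and Theoretical Guarantees

A reduction from LPN must produce readouts that are correlated with the running parity, without knowing $\theta$. Ours guesses them. A correct guess yields an exact active block, and a wrong guess yields a block whose density is comparable to that of a quiet one. Wrong guesses occur in only $O(\sqrt B)$ of the $B$ blocks, which is too few to detect.

**Lemma 7.3.** *An algorithm running in time $\mathrm{poly}(T)$ turns at most $T$ challenge samples into $B$ blocks of observations, with the following properties.*

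1. *For LPN samples with any secret $\theta$, the output is within total variation distance $1/10$ of the first $B$ blocks of $\mathcal H_\theta$.*
2. *For uniform samples, the bits $x$ are independent and uniform, and are independent of the readouts $z$.*

To reach the bit-flip sensor, we allow further noise. Call a channel $K$ on the symbols $(u,x,z)$ *readable* if it comes with a decoder whose output differs from $x$ with the same probability $\zeta\le1/(24(k+1))$ for every input. Let $K\mathcal H_\theta$ be the process obtained by applying $K$ independently to each observation.

**Lemma 7.4.** *Let $K$ be readable and $\Delta\ge10^5$. Suppose a predictor has $\mathcal R_T\le\Delta/200$ on $K\mathcal H_\theta$ for every $\theta$. Then LPN in dimension $k$ can be distinguished with advantage at least $1/2$. The distinguisher runs the predictor once and takes additional time polynomial in $T$ and the size of $K$.*

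## 8 CONCLUSIONS AND FUTURE WORKS

With a known, well-conditioned sensor, every HMM can be predicted in polynomial time. Under LPN, however, the best regret exponent is $1/2$, and inverting pair counts attains it. The hard instances consist of short independent blocks, so the obstruction comes from rare events and does not need long memory.

We have not optimized the powers of $S$, and the best power of $1/\alpha$ lies between one and two. The lower bound also applies when the sensor is unknown, but our upper bound does not. Whether the exponent $1/2$ is attainable in that case is left for future work.

## APPENDIX ORGANIZATION

Appendix A compares prediction guarantees. Appendices B and C prove the upper bound. Appendices D and E prove the two reduction lemmas, and Appendix F derives the lower bounds from them. In the reductions we treat sampling with rational probabilities as exact. Fair coins implement it with exponentially small error.

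## A COMPARISON WITH RELATED WORKS

The table lists next-symbol risks for stationary HMMs.

| Result | Sensor | Time | Risk |
|---|---|---|---|
| Han et al. (2024), Thm. 1 | arbitrary | $n^{O(S^2+SO)}$ | $\widetilde O((S^2+SO)/n)$ |
| Han et al. (2024), Thm. 2 | arbitrary | polynomial | $O(\log S\log O/\log n)$ |
| Han et al. (2024), Thm. 3 | no rank condition | polynomial | not $o\big(\frac{\log S}{\log n\log\log n}\big)$, conditionally |
| Corollary 7.2 | known, $\alpha$-revealing | polynomial | $\widetilde O(S^2\alpha^{-2}n^{-1/2})$ |
| Corollary 7.2 | known bit flips | polynomial | not $\mathrm{poly}(S)\,n^{-1/2-\delta}$, under LPN |

## B PROOF OF LEMMA 5.1

Let $\mathcal F_j=\sigma(s_{1:j+1},a_{1:j},o_{1:j-1})$. This filtration reveals $s_{j+1}$ before $o_j$. Given $\mathcal F_j$, the observation $o_j$ still has law $\mathbb O_{a_j}(\cdot|s_j)$. Since $\mathbb O_a^\dagger\mathbb O_a=I$, the vector $\xi_j=\hat e_j-e_{s_j}$ has conditional mean zero. Also $\|\hat e_j\|_\infty\le1/\alpha$, and $\alpha\le1$ because the columns of $\mathbb O_a$ are probability vectors.

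Fix $a,s,s'$. The error $\widehat M_t-M_t$ equals $Z+Z'$, where
$$
Z=\sum_{j<t}\mathbf 1\{a_j=a\}\,\xi_j(s)\,\mathbf 1\{s_{j+1}=s'\},\qquad
Z'=\sum_{j<t}\mathbf 1\{a_j=a\}\,\hat e_j(s)\,\xi_{j+1}(s').
$$
The $j$-th term of $Z$ is centered given $\mathcal F_j$, and that of $Z'$ is centered given $\mathcal F_{j+1}$. Each lies in a conditional interval of length at most $2\alpha^{-2}\mathbf 1\{a_j=a\}$. Applying Hoeffding's lemma term by term gives, for every real $\lambda$,
$$
\mathbb E\exp\Big(\lambda Z-\frac{\lambda^2n_t(a)}{2\alpha^4}\Big)\le1,
$$
and the same holds for $Z'$. For fixed $n\ge1$, take $\lambda=\pm\alpha^2\sqrt{2\ell_t/n}$. Markov's inequality gives
$$
\Pr\Big(|Z|>\alpha^{-2}\sqrt{2n\ell_t},\ n_t(a)=n\Big)\le2e^{-\ell_t}.
$$
If $n_t(a)=0$, both sums vanish. A union bound over $n<t$, the two sums and the $AS^2$ triples bounds the failure probability by $4tAS^2e^{-\ell_t}\le t^{-2}$. ∎

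## C PROOFS OF LEMMA 6.1 AND THEOREM 6.2

**Proof of Lemma 6.1.** We compare joint laws of states and observations, a standard device in universal coding (see Han et al., 2024, Section 3.2).

Let $P$ be the true law of $(s_t,a_t,o_t)_{t\le T}$. Define $Q$ with the same action rule and sensor, but with $s_1$ uniform and $s_{t+1}\sim\widehat{\mathbb T}_t(\cdot|s_t)$. This is a valid process because $\widehat{\mathbb T}_t$ is a function of $h_t$.

By Bayes' rule and induction, $\hat b_t=Q(s_t=\cdot\,|h_{t-1},a_t)$. Hence $\hat q_t=Q(o_t=\cdot\,|h_{t-1},a_t)$. The chain rule and data processing give
$$
\mathcal R_T=\mathrm{KL}(P_{h_T}\|Q_{h_T})\le\mathrm{KL}(P\|Q).
$$
In the last likelihood ratio, the action and sensor factors cancel. The initial state contributes at most $\log S$, and the transitions contribute the stated sum. ∎

**Proof of Theorem 6.2.** Let $\mathcal E_t$ be the event of Lemma 5.1. Put $M_t(a,s)=\sum_{s'}M_t(a,s,s')$ and $m_a=2S\beta_T(a)$.

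Clipping cannot increase the estimation error, and $\beta_t(a)$ is nondecreasing in $t$. On $\mathcal E_t$, the weight in Step 3 is therefore at least $M_t(a_t,s,s')+1$, and its row sum is at most $M_t(a_t,s)+m_{a_t}$. In every case, clipping ensures $\widehat{\mathbb T}_t\ge1/(St)$. Thus
$$
-\log\widehat{\mathbb T}_t(s_{t+1}|s_t)\le\log\frac{M_t(a_t,s_t)+m_{a_t}}{M_t(a_t,s_t,s_{t+1})+1}+\mathbf 1_{\mathcal E_t^c}\log(St). \tag{2}
$$
Outside $\mathcal E_t$ we used that the first term is nonnegative.

Fix $(a,s)$, and write $n=M_T(a,s)<T$ and $n_{s'}=M_T(a,s,s')$. Summing the first term of (2) over the visits to $(a,s)$ gives
$$
\log\frac{\prod_{i=0}^{n-1}(i+m_a)}{\prod_{s'}n_{s'}!}=\log\binom{n+m_a-1}{n}+\log\frac{n!}{\prod_{s'}n_{s'}!}.
$$
The binomial coefficient is at most $(n+1)^{m_a-1}\le T^{m_a}$. By the multinomial theorem, the last term is at most $-\sum_{s'}n_{s'}\log\mathbb T_a(s'|s)$. Summing over $(a,s)$ yields, on every path,
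$$
\sum_{t<T}\log\frac{\mathbb T_{a_t}(s_{t+1}|s_t)}{\widehat{\mathbb T}_t(s_{t+1}|s_t)}\le2S^2\log T\sum_a\beta_T(a)+\sum_{t<T}\mathbf 1_{\mathcal E_t^c}\log(St).
$$
Cauchy–Schwarz gives $\sum_a\beta_T(a)\le2A+\alpha^{-2}\sqrt{8AT\ell_T}$. The last sum has expectation at most $\sum_tt^{-2}\log(St)\le2\log S+1$. Lemma 6.1 completes the proof. ∎

## D PROOF OF LEMMA 7.3

### Notation and Useful Quantities

An observed block is a pair $(x,z)\in\{0,1\}^N\times\{0,1,\bot\}^N$. Let $U$ be the uniform law on this set. Let $P_{\rm qt}$ and $P_{\rm act}$ be the laws of quiet and active blocks. A block of $\mathcal H_\theta$ has law $P=(1-p)P_{\rm qt}+pP_{\rm act}$. Pointwise,
$$
P_{\rm qt}\ge(1-\eta)^NU. \tag{3}
$$
The set $J$ of positions at which the sensor copies the register has probability $w(J)=\eta^{|J|}(1-\eta)^{N-|J|}$. Write $P_{\rm act}=\sum_Jw(J)D_J$, where $D_J$ is the law of an active block given $J$. Finally, let $\kappa=(1+\eta)^N\le2$.

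### The Simulator

Blocks are generated independently. With probability $1-p\kappa$, output a quiet block. Otherwise:

1. Put each position in $J$ independently with probability $2\eta/(1+\eta)$. A given $J$ then has probability $2^{|J|}w(J)/\kappa$. Let $I=\{i:(i,j)\in J\text{ for some }j\}$, so that $|I|\le|J|$.
2. Draw $z_u$ uniformly from $\{0,1\}$ for $u\in J$, and uniformly from $\{0,1,\bot\}$ for $u\notin J$.
3. Take $L$ fresh challenge samples $(\tilde v_i,\tilde y_i)$. For $i\in I$, set $(v_i,y_i)=(\tilde v_i,\tilde y_i)$. This determines $v^u$ for every $u\in J$.
4. For $i\notin I$, draw independent uniform bits $R_{iu}$ and set, over $\mathbb F_2$,
$$
(v_i,y_i)=(\tilde v_i,\tilde y_i)+\sum_{u\in J}R_{iu}\,(v^u,z_u).
$$
5. Output the bits of $(v_i,y_i)_{i\le L}$ together with $z$.

### Uniform Samples

Given $J$, $z$ and $R$, the map from challenge samples to output bits is a bijection. It fixes the samples in $I$ and translates the others by a function of those samples. The output bits are therefore uniform and independent of $z$. Quiet blocks have the same property, which proves the second claim.

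### LPN Samples

Fix $J$. Call the guess *correct* if $z_u=\langle\theta,v^u\rangle$ for all $u\in J$. This has probability $2^{-|J|}$, whatever the samples in $I$ are.

Condition also on those samples and on $z$. For $i\notin I$, the vector $v_i$ is uniform and independent of $(R_{iu})_u$ and of the noise bit $\varepsilon_i$. Moreover,
$$
y_i=\langle\theta,v_i\rangle+\varepsilon_i+\sum_{u\in J}R_{iu}\big(z_u+\langle\theta,v^u\rangle\big).
$$
If the guess is correct, the last sum vanishes. Given a correct guess, the block therefore has law exactly $D_J$. If the guess is wrong, the sum is a fresh uniform bit for each $i\notin I$. The samples outside $I$ are then independent and uniform.

Let $W_J(x,z)$ be the probability, given $J$, of guessing wrongly and outputting $(x,z)$. Then $W_\varnothing=0$. Each value of a sample in $I$ has probability at most $2^{-k}$, so
$$
W_J(x,z)\le2^{|I|-N}\,2^{-|J|}\,3^{|J|-N}\le3^{|J|}\,U(x,z).
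$$
Set $\Gamma=\sum_{J\ne\varnothing}2^{|J|}w(J)W_J$. By the binomial theorem and (3),
$$
0\le\Gamma\le\big[(1+5\eta)^N-(1-\eta)^N\big]U\le\lambda P_{\rm qt},\qquad\lambda=\Big(\frac{1+5\eta}{1-\eta}\Big)^N-1 .
$$
Since $\eta N\le1/12$ and $\eta\le1/24$, we have $\lambda\le e^{6.3\eta N}-1\le10\eta N$.

A simulated block has law
$$
P'=(1-p\kappa)P_{\rm qt}+pP_{\rm act}+p\Gamma .
$$
Comparing total masses shows that $\Gamma$ has mass $\kappa-1$, and so $0\le\kappa-1\le\lambda$. Hence
$$
|P'-P|=p\,|\Gamma-(\kappa-1)P_{\rm qt}|\le p\lambda P_{\rm qt}.
$$
As $P\ge P_{\rm qt}/2$, it follows that
$$
\mathrm{KL}(P'\|P)\le\sum_{x,z}\frac{(P'-P)^2}{P}\le2p^2\lambda^2 .
$$
Blocks are independent under both laws. By Pinsker's inequality and (1), the total variation distance over $B$ blocks is at most $p\lambda\sqrt B\le1/10$. ∎

## E PROOF OF LEMMA 7.4

Run the simulator, apply $K$, and feed the result to the predictor. Let $Y_b\in\{\pm1\}$ be $-1$ raised to the decoded last bit of block $b$. Let $\hat\mu_b\in[-1,1]$ be the mean of $Y_b$ under the prediction made for that step. The distinguisher accepts if
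$$
G=\sum_{b=1}^B\big(2Y_b\hat\mu_b-\hat\mu_b^2\big)\ge\Delta/10 .
$$

### Uniform Samples

By Lemma 7.3, each $Y_b$ is uniform given the earlier observations and the predictor's coins. Since $\cosh(\mu)\le e^{\mu^2/2}$, we get $\mathbb Ee^{G/2}\le1$. The acceptance probability is at most $e^{-\Delta/20}$.

### The Gain of the True Predictor

Now suppose that the input is exactly $K\mathcal H_\theta$. Let $\mu_b$ be the true conditional mean of $Y_b$ given the earlier observations. It depends only on block $b$, so the $\mu_b$ are i.i.d. We claim that
$$
p/3\le\mathbb E\mu_b^2\le p. \tag{4}
$$
In a quiet block, $Y_b$ is uniform given the past. Thus $|\mu_b|\le\Pr(\text{active}\mid\text{past})$, which gives the upper bound.

For the lower bound, let $(v_i',y_i')$ be the decoded samples of the block. Given the type of the block, the events $y_i'=\langle\theta,v_i'\rangle$ are independent across $i$. Each has probability $1/2$ in a quiet block. In an active block, each has probability at least $7/8-(k+1)\zeta\ge5/6$.

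Let $E$ be the event that at least two thirds of the first $L-1$ equations hold. By Hoeffding's inequality, both $\Pr(E\mid\text{quiet})$ and $\Pr(E^c\mid\text{active})$ are at most $e^{-(L-1)/18}\le1/T$.

The variable $f=\frac23(-1)^{\langle\theta,v_L'\rangle}\mathbf 1_E$ is determined before $Y_b$ is observed. Therefore
$$
\mathbb E\mu_b^2\ge\mathbb E\big[\mu_b^2-(f-\mu_b)^2\big]=\mathbb E\big[2Y_bf-f^2\big]\ge\frac49\Big(p\big(1-\tfrac1T\big)-\tfrac1T\Big)\ge\frac p3 .
$$
The last step uses $pT\ge\Delta\ge8$. This proves (4).

### LPN Samples

Still under $K\mathcal H_\theta$, write
$$
G=\sum_b\mu_b^2-\sum_b(\hat\mu_b-\mu_b)^2+2\sum_b(Y_b-\mu_b)\hat\mu_b .
$$

- By (4), the first sum has mean at least $\Delta/3$ and variance at most $\Delta$. It is at least $\Delta/4$ except with probability $144/\Delta$.
- By Pinsker's inequality, the second sum has mean at most $2\mathcal R_T\le\Delta/100$. It is at most $\Delta/10$ except with probability $1/10$.
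- The third term is a sum of martingale differences, with variance at most $4\sum_b\mathbb E\hat\mu_b^2\le8(\Delta+\Delta/100)\le9\Delta$. It is at least $-\Delta/20$ except with probability $3600/\Delta$.

So $G\ge\Delta/10$ with probability at least $0.9-3744/\Delta\ge0.86$. Applying $K$ cannot increase total variation distance. By Lemma 7.3, simulated LPN input is thus accepted with probability at least $0.76$, for every $\theta$. The advantage exceeds $1/2$. ∎

## F PROOFS OF THEOREM 7.1 AND COROLLARY 7.2

### Realizing the Instances with Bit Flips

Take $\eta=1/(12N)$, so that $\Delta\ge0.06\sqrt B$. Put $\rho=1-2\tau$. Let $r$ be the least odd integer with
$$
e^{-r\rho^2/2}\le\frac1{24(k+1)}\qquad\text{and}\qquad\rho^r\le\frac\eta8 .
$$
Encode a state $(u,x,c)$ as a string of $d=\lceil\log_2N\rceil+3r$ bits, consisting of:

- a binary code for $u$;
- $r$ copies of $x$;
- two fresh $r$-bit strings, uniform subject to having parities $\mathbf 1\{c\ne\bot\}$ and $\mathbf 1\{c=1\}$.

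The string determines $(u,x,c)$. The encoded process is therefore a homogeneous Markov chain on $\{0,1\}^d$, with arbitrary transitions from unused strings. Its size satisfies $N\le S\le N^{c_\tau}$ for a constant $c_\tau$ that depends only on $\tau$.

We show that its output through the bit-flip sensor is $K\mathcal H_\theta$, for a readable $K$ that does not depend on $\theta$.

After the flips, each of the two random strings is uniform given its parity, and that parity is correct with probability $(1+\rho^r)/2$. Let $V(\cdot|c)$ be the joint law of the two noisy strings. Its density with respect to the uniform law lies in $[(1-\rho^r)^2,(1+\rho^r)^2]$.

Let $\overline V$ be the average of $V(\cdot|c)$ over the three values of $c$. Since $4\rho^r\le\eta/2\le\eta(1-\rho^r)^2$, we have $|V(\cdot|c)-\overline V|\le\eta\overline V$. Consequently,
$$
K_0(\cdot|z)=\overline V+\frac{V(\cdot|z)-\overline V}{\eta}
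$$
is a probability distribution for each $z$. Applied to the readout of a register with value $c$, it produces the law
$$
\eta K_0(\cdot|c)+(1-\eta)\overline V=V(\cdot|c).
$$
Let $K$ apply $K_0$ to $z$, and apply independent flips to the code of $u$ and to $r$ copies of $x$. This gives the required process. Majority decoding of $x$ has the same error probability for every input, and it is at most $e^{-r\rho^2/2}$ by Hoeffding's inequality. So $K$ is readable, and its size is $\mathrm{poly}(N)$.

### Proof of Theorem 7.1

**(a)** We may assume $\delta<1/2$. Choose an integer $D>(2c_\tau C+1)/\delta$ and set $T=k^D$. For large $k$ we have $N\le k^2$, and so $S\le k^{2c_\tau}$ and $\Delta=\Omega(\sqrt T/k)\to\infty$. Condition (1) also holds. The proposed regret bound is at most
$$
Ck^{2c_\tau C-D\delta}\sqrt T=o(\Delta).
$$
Lemma 7.4 then gives a $\mathrm{poly}(k)$-time distinguisher for all large $k$, which contradicts Assumption 2.

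**(b)** Set $T=2^{\lfloor k^{\gamma/2}\rfloor}$. Then $N$ and $S$ are polylogarithmic in $T$, and $\Delta/200\ge\sqrt T/\mathrm{polylog}\,T$. The distinguisher takes time $\mathrm{poly}(T)\le2^{k^\gamma}$ for large $k$. By Lemma 7.4, for infinitely many $k$ the regret must exceed $\Delta/200$ for some $\theta$.

**(c)** Use $\mathcal H_\theta$ itself, with $K$ the identity. Take $T=k^{4D}$ and $\alpha=\eta=k^{-D}$, with an integer $D>\max\{2,(2C+3)/\delta\}$. For large $k$, condition (1) holds, $S=6N\le k^2$, and $\Delta=\Omega(k^{3D-3})$. The proposed bound is at most $Ck^{2C+3D-D\delta}=o(\Delta)$. Lemma 7.4 again contradicts Assumption 2. ∎

### Proof of Corollary 7.2

For the upper bound we use Propositions 1 and 2 of Han et al. (2024). They state the following. Suppose a sequential predictor has regret at most $R$ at horizon $n+1$ on a class of stationary $S$-state HMMs. Run it separately on each of the $n$ nonempty suffixes of the data, and average the $n$ resulting predictions. This estimator has next-symbol risk at most $(R+\log S)/n$ on the class. Applying this to Algorithm 1 gives the claim.

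For the lower bound, assume $\delta<1/2$ and suppose an efficient estimator has the stated risk. Use it at every step, with a uniform first prediction. Conditionally on its coins, this defines a law $Q$ on sequences of length $T$.

Let $P$ be the law of a hard bit-flip instance. Let $\overline P$ be its stationary version, which starts at a uniformly random position of the first block. Then $\overline P\ge P/N$. Summing the risks gives
$$
\mathbb E\,\mathrm{KL}(\overline P\|Q)\le\log S+O(S^CT^{1/2-\delta}).
$$
Since $\mathbb E_{\overline P}(\log(Q/\overline P))_+\le\mathbb E_{\overline P}[Q/\overline P]\le1$, we have
$$
\mathrm{KL}(P\|Q)\le\log N+N\,\mathbb E_{\overline P}\big(\log(\overline P/Q)\big)_+\le\log N+N\big(\mathrm{KL}(\overline P\|Q)+1\big).
$$
As $N\le S$, the regret on every hard instance is at most $\mathrm{poly}(S)\,T^{1/2-\delta}$. The proof of Theorem 7.1(a) rules this out. ∎
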